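# From weakly differentiable resolvents to parabolic obstacle problems: differentiability and its limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that quasilinear parabolic obstacle problems have a Hadamard directionally differentiable solution map. The result covers one or two obstacles, which may be irregular and may touch if they are independent of time. It allows data in $L^2(0,T;H^{-1})$ and systems with lower-order coupling of any sign. The derivative is the unique solution of a linearized generalized equation, whose maximally monotone part does not depend on the differential operator.

The result is sharp in two ways. The gradients of the difference quotients converge in $L^q$ for all $q<2$, but not for $q=2$, even for the heat equation with smooth data. Moreover, a strongly parabolic system with constant coefficients and sign constraints is differentiable at all data if and only if it has no cross-diffusion.

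**Keywords** parabolic obstacle problem, directional differentiability, resolvent, quasilinear equation, cross-diffusion, quasi-variational inequality

**MSC (2020)** 49J40, 35K86, 47J22, 49J53

## 1 Introduction

The subject of this paper is the solution map $S\colon u\mapsto y=(y_1,\dots,y_N)$ of the parabolic obstacle problem
$$
0\in\partial_t y_i-\operatorname{div}a_i(t,x,y,\nabla y_i,u)+b_i(t,x,y,\nabla y,u)+N_{K_i}(y_i),\qquad i=1,\dots,N. \tag{1.1}
$$
The sets $K_i$ are given by lower and upper bounds. The functions $a_i,b_i$ are Lipschitz and directionally differentiable, and $a_i$ is strongly monotone in $\nabla y_i$. In the energy space, (1.1) is a generalized equation
$$
0\in A(y,u)+B(y), \tag{1.2}
$$
where the maximally monotone operator $B$ is the closure of $\partial_t+N_K$. We ask whether $S$ is directionally differentiable.

In the elliptic case, the answer is known. Mignot and Haraux [11, 8] treated linear operators and polyhedric sets, and Levy [10] treated nonlinear operators. General maximally monotone $B$ were studied by Adly and Rockafellar [1] and by Wachsmuth [13]. By [13, Theorem 3.10], directional differentiability of the resolvent $J_B$ passes to the solution map of (1.2) for every strongly monotone, Lipschitz and directionally differentiable $A$. The derivative $\delta$ in direction $h$ solves
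$$
0\in A'(y^*,u^*;\delta,h)+DB(\delta). \tag{1.3}
$$
Wachsmuth observes that a merely *weak* directional derivative of $J_B$ still defines a maximally monotone $DB$, but that his proof then breaks down [13, Remarks 3.8 and 3.11(ii)].

Parabolic problems lead to exactly this situation. After the work [9] on constraints at the boundary, Christof [6] proved that the linear unilateral problem is directionally differentiable in Lebesgue spaces and weakly so in the energy space. His argument uses the pointwise convexity of $S$. Related results for quasi-variational inequalities (QVIs) are given in [2, 7]. Recently, Blomeyer and Christof [3] proved directional differentiability for the bilateral problem, in a setting with $H^2$-regular solutions. For quasilinear operators, pointwise convexity is lost even with one obstacle, and we know of no differentiability result.

We prove the following.

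(i) The solution map of (1.1) is directionally differentiable at every $u^*$, and its derivative is the unique solution of (1.3), see Theorem 3.9. No assumption on the contact set or on strict complementarity is made, and the system need not have a comparison principle.

(ii) This does not follow from an abstract principle. Weak differentiability passes from $J_B$ to all equations (1.2) only if $J_B$ is differentiable in norm (Theorem 4.1). For the parabolic obstacle problem, differentiability in norm fails even at smooth data (Theorem 4.2(i)).

(iii) The diagonal form of the principal part in (1.1) is necessary. With constant coefficients, any nonzero cross-diffusion destroys differentiability, even in the sense of distributions (Theorem 4.2(ii)). There is no such restriction in the elliptic case. In contrast to the counterexamples for sweeping processes in [5], the cause is not the shape of the admissible set.

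The main tool is a local inequality between difference quotients with two *different* step sizes (Lemma 3.6). It localizes the convexity used in [6] and involves only $B$. It allows us to take two weak limits one after the other. Their order is dictated by the obstacle: one order is used near the lower obstacle and the reverse order near the upper one.

Section 2 collects notation. The differentiability theorem is proved in Section 3 and its sharpness in Section 4. Section 5 contains two applications.

## 2 Notation

Let $\Omega\subset\mathbb R^d$ be open and bounded, and let $Q=(0,T)\times\Omega$. The space $V$ is either $H_0^1(\Omega)$ or, if $\Omega$ has a Lipschitz boundary, $H^1(\Omega)$. It carries the $H^1$-norm. We set
$$
Y=L^2(0,T;V),\qquad Y^\star=L^2(0,T;V^\star),\qquad W=\{y\in Y\mid\partial_ty\in Y^\star\}.
$$
A norm without subscript is that of $L^2(\Omega)$, and $C$ is a generic positive constant. For $F\in L^2(Q)^d$ and $f\in L^2(Q)$, we define $[F,f]\in Y^\star$ by
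$$
\langle[F,f],v\rangle=\int_QF\cdot\nabla v+fv .
$$
The Riesz map of $Y$ is $Ry=[\nabla y,y]$, and $J_B=(R+B)^{-1}R$.

A function $v$ *lies between* $v_0$ and $v_1$ if $\min(v_0,v_1)\le v\le\max(v_0,v_1)$ a.e. We write $v_n\rightsquigarrow v$ if
$$
v_n\rightharpoonup v\text{ in }Y,\qquad v_n\to v\text{ in }L^2(Q),\qquad\nabla v_n\to\nabla v\text{ in }L^q(Q)^d\text{ for all }1\le q<2 .
$$

Two standard facts are used throughout. A bounded sequence in $Y$ which converges a.e. converges weakly in $Y$. If $E$ is maximally monotone and $A$ is Lipschitz and strongly monotone with constant $\mu$, then $(A+E)^{-1}$ is defined everywhere and is $1/\mu$-Lipschitz.

We call $E\colon Y\rightrightarrows Y^\star$ *evolutionary* if it is maximally monotone and if, whenever $\xi_j\in E(y_j)$,
$$
\tfrac12\|y_1(t)-y_2(t)\|^2\le\langle\xi_1-\xi_2,1_{(0,t)}(y_1-y_2)\rangle\quad\text{for a.e. }t. \tag{2.1}
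$$

**Lemma 2.1.** *If $E^\circ$ satisfies (2.1) and $R+E^\circ$ has dense range, then the closure $E$ of $E^\circ$ in $Y\times Y^\star$ is evolutionary.*

*Proof.* Inequality (2.1) passes to the closure, and letting $t\to T$ shows that $E$ is monotone. If $\xi_n\in E^\circ(y_n)$ and $Ry_n+\xi_n$ converges, then $(y_n)$ is a Cauchy sequence by monotonicity. Hence $R+E$ is surjective, and Minty's theorem applies. ∎

## 3 Parabolic generalized equations

### 3.1 Solvability

We begin with a single component.

**Assumption 3.1 (Constraints).** Let $K\subset Y$ be closed and $y_{\rm in}\in L^2(\Omega)$.

(i) Every $v\in Y$ which lies between two elements of $K$ belongs to $K$. In particular, $K$ is convex.

(ii) Let $B^\circ(y)=\partial_ty+N_K(y)$ for $y\in K\cap W$ with $y(0)=y_{\rm in}$, and $B^\circ(y)=\emptyset$ otherwise. Then $R+B^\circ$ has dense range.

(iii) We have $K-K\subset L^2(0,T;V_K)$, where $V_K$ is the closure in $V$ of the linear space
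$$
V_0=\{v\in V\mid |v|\le c\,(k_1-k_0)\text{ a.e. in }Q\text{ for some }c>0\text{ and }k_0,k_1\in K\cap W\}.
$$

Condition (ii) asks for strong solutions for a dense set of data. Condition (iii) says, roughly, that the set where the two obstacles touch does not move.

**Example 3.2.** (a) *Arbitrary time-independent obstacles.* Let $K_0\subset V$ be closed and contain every $v\in V$ which lies between two of its elements. This includes every set $\{\underline\psi\le v\le\overline\psi\}$, where the bounds may be infinite, may touch, and may be imposed a.e., quasi-everywhere or on the boundary. Let $y_{\rm in}\in K_0$ and $K=\{y\in Y\mid y(t)\in K_0\text{ a.e.}\}$.

Then (i) is clear, and (iii) follows from $|k-k'|=\max(k,k')-\min(k,k')$. The range of $R+B^\circ$ contains $L^2(Q)$. Indeed, the gradient flow in $L^2(\Omega)$ of $\frac12\|\cdot\|_V^2$ restricted to $K_0$ has a solution in $H^1(0,T;L^2(\Omega))$ for every forcing in $L^2(Q)$ [14, Théorème 3.6].

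(b) *Time-dependent obstacles.* Let $V=H_0^1(\Omega)$ and $K=\{\underline\psi\le y\le\overline\psi\}$. Suppose that both obstacles lie in $H^1(Q)\cap C(\overline Q)$ and have Laplacians in $L^2(Q)$. Suppose also that $\underline\psi<\overline\psi$ on $[0,T]\times\Omega$, that $\underline\psi^+,\overline\psi^-\in Y$, and that $\underline\psi(0)\le y_{\rm in}\le\overline\psi(0)$.

For $f\in L^2(Q)$, test the penalized equation
$$
\partial_ty+Ry+j(y-\overline\psi)^+-j(\underline\psi-y)^+=f
$$
with $(y-\overline\psi)^+$ and with $(\underline\psi-y)^+$. This bounds both penalty terms in $L^2(Q)$, and $j\to\infty$ gives (ii). Truncating $\pm\theta$ at the obstacles, for large $0\le\theta\in C_c^\infty(\Omega)$, shows $C_c^\infty(\Omega)\subset V_0$ and hence (iii).

Assumption 3.1(i) enters through a sign rule. If $y,k\in K$, $\nu\in N_K(y)$, $w\in Y$ and $c>0$, then
$$
w\text{ lies between }0\text{ and }c(k-y)\quad\Longrightarrow\quad\langle\nu,w\rangle\le0, \tag{3.1}
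$$
because $y+w/c\in K$. Consequently, for $\nu_j\in N_K(y_j)$,
$$
w\text{ lies between }0\text{ and }c(y_1-y_2)\quad\Longrightarrow\quad\langle\nu_1-\nu_2,w\rangle\ge0. \tag{3.2}
$$
The choice $w=1_{(0,t)}(y_1-y_2)$ shows that $B^\circ$ satisfies (2.1). By Lemma 2.1, its closure $B$ is evolutionary.

For a system, each component has its own $K_i$ and initial value, subject to Assumption 3.1, and $B=B^1\times\dots\times B^N$. The parameter space is $U=L^2(Q)^m$.

**Assumption 3.3 (Coefficients).**

(i) The functions $a_i,b_i$ are measurable in $(t,x)$ and Lipschitz in the other arguments, uniformly in $(t,x)$. Their values at zero are square integrable over $Q$. Each $a_i$ is uniformly strongly monotone in the argument $\nabla y_i$, with constant $\mu_A>0$.

(ii) For a.e. $(t,x)$, the functions $a_i(t,x,\cdot)$ and $b_i(t,x,\cdot)$ are directionally differentiable.

We suppress $(t,x)$ and set
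$$
A(y,u)_i=[a_i(y,\nabla y_i,u),\,b_i(y,\nabla y,u)].
$$
A solution of (1.1) is a solution of (1.2) with these $A$ and $B$. Right-hand sides $g\in Y^\star$ can be included in $u$, since $g=[\nabla R^{-1}g,R^{-1}g]$.

**Lemma 3.4.** *Let Assumption 3.3(i) hold and let $E$ be a product of $N$ evolutionary operators. Then $0\in A(y,u)+E(y)$ has a unique solution for every $u\in U$. The solutions for $u$ and $\tilde u$ satisfy*
$$
\|y(t)-\tilde y(t)\|^2+\int_0^t\|y-\tilde y\|_V^2\le C\int_0^t\|u-\tilde u\|^2\quad\text{for a.e. }t. \tag{3.3}
$$

*Proof.* Given $v\in Y^N$, let $y_i$ solve the strongly monotone problem
$$
0\in[a_i(v,\nabla y_i,u),\;y_i-v_i+b_i(v,\nabla v,u)]+E^i(y_i).
$$
Let $w$ be the difference of two inputs and $z$ the difference of the outputs. For $\lambda\ge1$, let $\|\cdot\|_\lambda$ be the $L^2(Q)$-norm with weight $e^{-\lambda t}$. Integrate (2.1) against $\lambda e^{-\lambda t}$ and add $e^{-\lambda T}$ times the monotonicity inequality. This gives
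$$
\tfrac\lambda2\|z\|_\lambda^2+\mu_A\|\nabla z\|_\lambda^2\le C\big(\|w\|_\lambda\|\nabla z\|_\lambda+\|\nabla w\|_\lambda\|z\|_\lambda+\|w\|_\lambda\|z\|_\lambda\big).
$$
Thus $v\mapsto y$ has Lipschitz constant $C\lambda^{-1/2}$ for the norm $(\lambda\|\cdot\|_\lambda^2+\|\nabla\cdot\|_\lambda^2)^{1/2}$. It is a contraction for large $\lambda$. Estimate (3.3) follows from (2.1) and the inequalities of Young and Gronwall. ∎

### 3.2 Compactness of difference quotients

In this subsection and the next, $N=1$ and Assumption 3.1 holds. We fix $\xi^*\in B(y^*)$ and set
$$
B_\varepsilon(\delta)=\frac{B(y^*+\varepsilon\delta)-\xi^*}{\varepsilon},\qquad\varepsilon>0.
$$
These operators are evolutionary, and $0\in B_\varepsilon(0)$.

A sequence of Carathéodory functions $a_n\colon Q\times\mathbb R^d\to\mathbb R^d$ is called *admissible* if, for a.e. $(t,x)$, the maps $a_n(t,x,\cdot)$

- vanish at zero,
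- are strongly monotone and Lipschitz with constants independent of $n,t,x$, and
- converge pointwise to some $a_\infty(t,x,\cdot)$.

We then put $A_n(\delta)=[a_n(\nabla\delta),\delta]$ for $n\le\infty$. These operators are uniformly Lipschitz and strongly monotone, with a constant $\mu>0$.

**Lemma 3.5.** *Let $\varepsilon_n>0$ and $\zeta_n\in B_{\varepsilon_n}(\delta_n)$.*

*(i) If $(\delta_n,\zeta_n)$ is bounded in $Y\times Y^\star$, then $(\delta_n)$ is relatively compact in $L^2(Q)$.*

*(ii) Suppose that $\zeta_n=h-A_n(\delta_n)$ with $(a_n)$ admissible and $h\in L^\infty(Q)$. Then $|\delta_n|\le\|h\|_{L^\infty}$, and a subsequence satisfies $\delta_n\rightsquigarrow\delta$.*

*Proof.* Let $\Theta\in C^2(\mathbb R)$ be convex, with $\Theta''$ bounded and $\Theta(0)=\Theta'(0)=0$. Let $\rho\ge0$ be smooth on $\overline Q$ with $\rho(T)=0$. Then
$$
-\int_Q\Theta(\delta_n)\,\partial_t\rho\le\langle\zeta_n,\rho\,\Theta'(\delta_n)\rangle. \tag{3.4}
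$$
If the two underlying pairs belong to the graph of $B^\circ$, this follows from the chain rule and (3.2), since $\rho\Theta'(\delta_n)$ lies between $0$ and $C\delta_n$. The inequality passes to the closure.

For $\kappa>0$, let $\Theta_\kappa$ be such a function which vanishes exactly on $(-\infty,0]$ and has slope $1$ on $[\kappa,\infty)$.

(i) Let $0\le\varphi\in C_c^\infty(\Omega)$. By (2.1), the functions $t\mapsto\int_\Omega\Theta_\kappa(\delta_n(t))\varphi$ are uniformly bounded. By (3.4), their derivatives are bounded above by a bounded sequence in $L^1(0,T)$. Hence they are bounded in $BV(0,T)$ and relatively compact in $L^2(0,T)$.

The embedding $V\subset L^2(\Omega)$ is compact. For every $\sigma>0$, there are therefore finitely many such $\varphi_j$ with
$$
\|v\|\le\sigma\|v\|_V+C\sum_j\Big|\int_\Omega v\varphi_j\Big|\qquad\text{for all }v\in V.
$$
It follows that $(\Theta_\kappa(\delta_n))$ is relatively compact in $L^2(Q)$. Since $|\Theta_\kappa(s)-s^+|\le\kappa$, so is $(\delta_n^+)$. The function $\Theta_\kappa(-\,\cdot)$ gives the same for $(\delta_n^-)$.

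(ii) The sequence $(\delta_n)$ is bounded in $Y$ because $0\in(A_n+B_{\varepsilon_n})(0)$. Put $M=\|h\|_{L^\infty}$ and $F_n=a_n(\nabla\delta_n)$. Note that $F_n\cdot\nabla\delta_n\ge0$. Taking $\Theta(s)=\Theta_\kappa(\pm s-M)$ and $\rho=T-t$ in (3.4) gives $|\delta_n|\le M$.

Taking $\Theta(s)=\Theta_\kappa(\pm s)$ and letting $\kappa\to0$ shows that the distributions
$$
m_n^\pm=M-\partial_t\delta_n^\pm\pm\operatorname{div}(1_{\{\pm\delta_n>0\}}F_n)
$$
are nonnegative. They are bounded as distributions, so they are measures with locally bounded masses. Since $F_n=0$ a.e. on $\{\delta_n=0\}$,
$$
\partial_t\delta_n-\operatorname{div}F_n=m_n^--m_n^+ .
$$

We now use the truncation argument of Boccardo and Murat [4]. By (i), we may assume that $\delta_n\to\delta$ in $L^2(Q)$, a.e. and weakly in $Y$, and that $F_n\rightharpoonup F$. Fix $0\le\rho\in C_c^\infty(Q)$. Let $\delta^\sigma,F^\sigma$ be space-time mollifications, and put $z=\delta_n-\delta^\sigma$ and $G=F_n-F^\sigma$. Near $\operatorname{supp}\rho$, the mass of $\partial_tz-\operatorname{div}G$ is bounded independently of $n$ and of small $\sigma$.

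Choose $\tau\in C^1(\mathbb R)$ with $|\tau|\le2\kappa$, $0\le\tau'\le1$ and $\tau'=1$ on $[-\kappa,\kappa]$. Testing with $\rho\tau(z)$, which is justified by a further mollification, gives
$$
\int_Q\rho\,\tau'(z)\,G\cdot\nabla z\le C\kappa
$$
with $C$ independent of $n,\sigma,\kappa$. By strong monotonicity,
$$
\mu\int_Q\rho\,\tau'(z)|\nabla z|^2\le C\kappa+\int_Q\rho\,\tau'(z)\big(F^\sigma-a_n(\nabla\delta^\sigma)\big)\cdot\nabla z .
$$
As $n\to\infty$, we have $\nabla z\rightharpoonup\nabla(\delta-\delta^\sigma)$, and the factor multiplying it in the last integral converges in $L^2$. So this integral tends to zero as first $n\to\infty$ and then $\sigma\to0$. The same holds for the measure of $\{|z|>\kappa\}\cap\operatorname{supp}\rho$. The Cauchy–Schwarz inequality now yields
$$
\limsup_{n\to\infty}\int_Q\rho\,|\nabla(\delta_n-\delta)|\le C\sqrt\kappa .
$$
Thus the gradients converge in measure. Being bounded in $L^2$, they converge in $L^q$ for $q<2$. ∎

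### 3.3 The linearization of $B$

The next lemma compares an element of the graph of $B$ with a convex combination of two others. It uses the following cutoffs.

Let $k_0,k_1\in K\cap W$ and $r>0$. Let $\rho(t,x)=\alpha(t)\varphi(x)$, where $0\le\alpha\in C^1([0,T])$, $\alpha(T)=0$ and $0\le\varphi\in V\cap L^\infty(\Omega)$. We require
$$
k_1-k_0\ge3r\quad\text{a.e. on }(0,T)\times\{\varphi>0\}. \tag{3.5}
$$
Let $\vartheta$ be smooth and nondecreasing, equal to $0$ on $(-\infty,r]$ and to $\pi/2$ on $[2r,\infty)$. Put $\eta_+=\sin\vartheta$ and $\eta_-=\cos\vartheta$. Then $\rho\,\eta_+(k_1-y)$ cuts off the upper obstacle, and $\rho\,\eta_-(k_1-y)$ cuts off the lower one.

**Lemma 3.6.** *Let $\Theta\in C^2(\mathbb R)$ be nondecreasing, zero on $(-\infty,0]$ and constant near $+\infty$. Let $\xi_j\in B(y_j)$ for $j=1,2,3$, and let $\lambda\in[0,1]$. For either choice of sign, set*
$$
z=\pm\big(y_3-(1-\lambda)y_1-\lambda y_2\big),\qquad\xi=\pm\big(\xi_3-(1-\lambda)\xi_1-\lambda\xi_2\big),\qquad e_j=k_1-y_j,
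$$
$$
\Psi=\eta_\pm(e_1)\eta_\pm(e_2),\qquad\Psi_1=\eta_\pm'(e_1)\eta_\pm(e_2),\qquad\Psi_2=\eta_\pm(e_1)\eta_\pm'(e_2).
$$
*Then*
$$
-\int_Q\partial_t\rho\,\Psi\,\Theta(z)\le\langle\xi,\rho\Psi\Theta'(z)\rangle+\sum_{j=1}^2\langle\partial_tk_1-\xi_j,\rho\Psi_j\Theta(z)\rangle. \tag{3.6}
$$

*Proof.* Put $w=\rho\Psi\Theta'(z)$ and $w_j=\rho\Psi_j\Theta(z)$. These are bounded elements of $Y$, and they converge weakly in $Y$ when $y_1,y_2,y_3$ converge in $Y$. It therefore suffices to treat $\xi_j=\partial_ty_j+\nu_j\in B^\circ(y_j)$.

The function $t\mapsto\int_\Omega\rho\Psi\Theta(z)$ vanishes at $0$ and at $T$. The chain rule, justified by density of $C^1([0,T];V)$ in $W$, gives
$$
-\int_Q\partial_t\rho\,\Psi\,\Theta(z)=\langle\partial_tz,w\rangle+\sum_{j=1}^2\langle\partial_te_j,w_j\rangle .
$$
Thus (3.6) follows from three claims:
$$
\langle\nu_3,\pm w\rangle\ge0,\qquad\langle\nu_j,\pm w\rangle\le0,\qquad\langle\nu_j,w_j\rangle=0\qquad(j=1,2).
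$$
Each is an instance of (3.1).

For the first, note that $0\le w\le Cz^+$. Hence $\mp w$ lies between $0$ and $C(\bar y-y_3)$, where $\bar y=(1-\lambda)y_1+\lambda y_2\in K$.

For the second with the sign $+$, we have $k_1-y_j\ge r$ wherever $w\ne0$. So $w$ lies between $0$ and $C(k_1-y_j)$. With the sign $-$, we have $k_1-y_j\le2r$ wherever $w\neq0$, and then $k_0-y_j\le-r$ by (3.5). So $-w$ lies between $0$ and $C(k_0-y_j)$.

For the third, $w_j$ has one sign, and $k_0+r\le y_j\le k_1-r$ wherever $w_j\ne0$. Thus (3.1) applies to both $w_j$ and $-w_j$. ∎

Let $D^\circ$ be the operator whose graph consists of all pairs $(\delta,h-A_\infty(\delta))$ such that
$$
h\in L^\infty(Q),\qquad(A_n+B_{\varepsilon_n})^{-1}h\rightsquigarrow\delta
$$
for some admissible $(a_n)$ and some positive $\varepsilon_n\to0$. Different pairs may come from unrelated step sizes and unrelated coefficients.

**Proposition 3.7.** *The operator $D^\circ$ satisfies (2.1).*

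*Proof.* Let $(\delta,\zeta)$ and $(\tilde\delta,\tilde\zeta)$ be generated by $(\varepsilon_n,a_n,h,\delta_n)$ and $(\tilde\varepsilon_m,\tilde a_m,\tilde h,\tilde\delta_m)$. We may assume that both sequences and their gradients converge a.e. By Lemma 3.5(ii), they are uniformly bounded. Fix $\Theta$ as in Lemma 3.6 with $\Theta(s)=(s^+)^3$ on a compact interval containing the values of all $\delta_n-\tilde\delta_m$.

*Step 1: two iterated limits.* For $\varepsilon_n\le\tilde\varepsilon_m$, apply Lemma 3.6 with the sign $+$, the function $\Theta(\cdot/\varepsilon_n)$, and
$$
y_1=y^*,\qquad y_2=y^*+\tilde\varepsilon_m\tilde\delta_m,\qquad y_3=y^*+\varepsilon_n\delta_n,\qquad\lambda=\varepsilon_n/\tilde\varepsilon_m .
$$
Here $\xi_1=\xi^*$, $\xi_2=\xi^*+\tilde\varepsilon_m(\tilde h-\tilde A_m(\tilde\delta_m))$ and $\xi_3=\xi^*+\varepsilon_n(h-A_n(\delta_n))$. Write
$$
z=\delta_n-\tilde\delta_m,\qquad G=a_n(\nabla\delta_n)-\tilde a_m(\nabla\tilde\delta_m),\qquad g=z-h+\tilde h .
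$$
Then (3.6) becomes
$$
\begin{aligned}
\int_Q\rho\Psi\,\Theta''(z)\,G\cdot\nabla z\le{}&\int_Q\partial_t\rho\,\Psi\,\Theta(z)-\int_Q\Theta'(z)\big(G\cdot\nabla(\rho\Psi)+g\rho\Psi\big)\\
&+\sum_{j=1}^2\langle\partial_tk_1-\xi_j,\rho\Psi_j\Theta(z)\rangle .
\end{aligned}\tag{3.7}
$$
We let first $n\to\infty$ and then $m\to\infty$.

In the first passage, $(y_2,\xi_2)$ is fixed. In the second, it converges to $(y^*,\xi^*)$ in $Y\times Y^\star$. In both passages, $G$ converges weakly in $L^2$, $\Theta'(z)\nabla(\rho\Psi)$ converges strongly in $L^2$, and $\rho\Psi_j\Theta(z)$ converges weakly in $Y$. So the right-hand side of (3.7) converges.

On the left, the integrand converges a.e., and the factor $\rho\Psi\Theta''(z)$ is nonnegative and bounded. For fixed $F,P\in L^2(Q)^d$, admissibility and Young's inequality give
$$
\big(a_n(\nabla\delta_n)-F\big)\cdot(\nabla\delta_n-P)\ge-C(|F|^2+|P|^2),
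$$
and the same bound holds for the other sequence. Only one sequence moves in each passage, so Fatou's lemma applies both times.

From now on, $z=\delta-\tilde\delta$. With $\chi_\pm=\eta_\pm^2$ and $e=k_1-y^*$, we have proved the case $+$ of
$$
-\int_Q\partial_t\rho\,\chi_\pm(e)\Theta(z)\le\langle\zeta-\tilde\zeta,\rho\chi_\pm(e)\Theta'(z)\rangle+\langle\partial_tk_1-\xi^*,\rho\chi_\pm'(e)\Theta(z)\rangle .
$$
For the case $-$, take $\tilde\varepsilon_m\le\varepsilon_n$ and exchange $y_2$ and $y_3$. Use Lemma 3.6 with the sign $-$, with $\lambda=\tilde\varepsilon_m/\varepsilon_n$ and with $\Theta(\cdot/\tilde\varepsilon_m)$. This again gives (3.7), with the corresponding cutoffs. Now let first $m\to\infty$ and then $n\to\infty$.

Since $\chi_++\chi_-=1$, the sum of the two inequalities is
$$
-\int_Q\alpha'\varphi\,\Theta(z)\le\langle\zeta-\tilde\zeta,\alpha\varphi\,\Theta'(z)\rangle. \tag{3.8}
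$$

*Step 2: (3.8) holds for all $0\le\varphi\in V_K\cap L^\infty(\Omega)$.* Choose $v_j\in V_0$ with $v_j\to\varphi$ in $V$ and a.e. Put
$$
\varphi_j=\min\big((v_j-1/j)^+,\|\varphi\|_{L^\infty}\big).
$$
By the definition of $V_0$, each $\varphi_j$ satisfies (3.5) for suitable $k_0,k_1,r$. Moreover, $\varphi_j\to\varphi$ weakly in $V$ and boundedly a.e. This suffices to pass to the limit in (3.8).

*Step 3: removal of $\varphi$.* Composition with a Lipschitz function vanishing at zero maps $V_0$ into itself. By weak closedness, it also maps $V_K$ into itself. Assumption 3.1(iii) gives $z\in L^2(0,T;V_K)$. Hence $v=\Theta(z)$ is a bounded, nonnegative element of $L^2(0,T;V_K)$.

Define $\Lambda\in Y^\star+L^1(Q)$ by
$$
\langle\Lambda(t),\varphi\rangle=\langle\zeta(t)-\tilde\zeta(t),\varphi\,\Theta'(z(t))\rangle .
$$
Extend $v$ and $\Lambda$ by zero to $t<0$. Let $v^\sigma,\Lambda^\sigma$ be their convolutions in time with a nonnegative mollifier supported in $(0,\sigma)$. Then $v^\sigma(0)=0$, and (3.8) gives
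$$
\int_\Omega\partial_tv^\sigma(t)\,\varphi\le\langle\Lambda^\sigma(t),\varphi\rangle
$$
for every $t\in[0,T]$ and every $\varphi$ as in Step 2.

Let $P\in C^2(\mathbb R)$ be nondecreasing and vanish on a neighborhood of $(-\infty,0]$. Put $\Xi(s)=P(s^{1/3})$, so that $\Xi(v)=P(z)$. We insert $\varphi=\Xi'(v^\sigma(t))$, integrate in time and let $\sigma\to0$. This yields
$$
\int_\Omega P(z(t))\le\langle\zeta-\tilde\zeta,1_{(0,t)}P'(z)\rangle\quad\text{for a.e. }t.
$$
Letting $P''$ increase to $1_{(0,\infty)}$, we obtain
$$
\tfrac12\|z^+(t)\|^2\le\langle\zeta-\tilde\zeta,1_{(0,t)}z^+\rangle .
$$
Exchange the two pairs and add the resulting inequalities. ∎

By Lemma 3.5(ii) with $a_n(p)=p$, the range of $R+D^\circ$ contains $L^\infty(Q)$. By Lemma 2.1, the closure of $D^\circ$ is evolutionary. We denote it by $DB(y^*\,|\,\xi^*)$, or simply by $DB$.

**Theorem 3.8.** *Let $(a_n)$ be admissible and $0<\varepsilon_n\to0$. If $h_n\to h$ in $Y^\star$ and $f_n\rightharpoonup0$ in $L^2(Q)$, then*
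$$
\delta_n:=(A_n+B_{\varepsilon_n})^{-1}(h_n+f_n)\rightsquigarrow(A_\infty+DB)^{-1}h .
$$

*Proof.* Let $\bar h\in L^\infty(Q)$ and $\bar\delta_n=(A_n+B_{\varepsilon_n})^{-1}\bar h$. By Lemma 3.5(ii), every subsequence of $(\bar\delta_n)$ has a further subsequence converging in the sense of $\rightsquigarrow$. By the definition of $D^\circ$, its limit is $(A_\infty+DB)^{-1}\bar h$. Hence the whole sequence converges to this point.

Strong monotonicity gives
$$
\mu\|\delta_n-\bar\delta_n\|_Y^2\le\langle h_n-\bar h,\delta_n-\bar\delta_n\rangle+\int_Qf_n(\delta_n-\bar\delta_n).
$$
The last integral tends to zero by Lemma 3.5(i). Thus
$$
\limsup_{n\to\infty}\|\delta_n-\bar\delta_n\|_Y\le\|h-\bar h\|_{Y^\star}/\mu .
$$
Since $L^\infty(Q)$ is dense in $Y^\star$ and $(A_\infty+DB)^{-1}$ is Lipschitz, the claim follows. ∎

For $a_n(p)=p$, the theorem says that $J_B$ has the weak directional derivative $J_{DB}$ at $y^*+R^{-1}\xi^*$. So $DB$ is the operator of [13, Remark 3.8].

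### 3.4 Directional differentiability

We return to systems. The derivative $A'(y^*,u^*;\cdot,\cdot)$ is obtained by replacing $a_i,b_i$ with their directional derivatives along $(y^*,u^*)$. These again satisfy Assumption 3.3(i).

**Theorem 3.9.** *Let Assumption 3.1 hold for each component, and let Assumption 3.3 hold. Let $u^*\in U$, $y^*=S(u^*)$ and $\xi^*=-A(y^*,u^*)$. If $0<\varepsilon_n\to0$ and $h_n\to h$ in $U$, then*
$$
\frac{S(u^*+\varepsilon_nh_n)-S(u^*)}{\varepsilon_n}\rightsquigarrow\delta,
$$
*where $\delta\in Y^N$ is the unique solution of*
$$
0\in A'(y^*,u^*;\delta,h)+\prod_{i=1}^NDB^i(y_i^*\,|\,\xi_i^*)(\delta_i). \tag{3.9}
$$

*Proof.* By Lemma 3.4, (3.9) has a unique solution, and the difference quotients $\delta_n$ are bounded in $Y^N$. It suffices to show that every subsequence has a further subsequence converging to a solution of (3.9).

Write $y_n=y^*+\varepsilon_n\delta_n$ and $u_n=u^*+\varepsilon_nh_n$. For fixed $i$, set
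$$
\begin{aligned}
\hat a_n(p)&=\varepsilon_n^{-1}\big(a_i(y_n,\nabla y_i^*+\varepsilon_np,u_n)-a_i(y_n,\nabla y_i^*,u_n)\big),\\
G_n&=\varepsilon_n^{-1}\big(a_i(y_n,\nabla y_i^*,u_n)-a_i(y^*,\nabla y_i^*,u^*)\big),\\
g_n&=\varepsilon_n^{-1}\big(b_i(y_n,\nabla y_n,u_n)-b_i(y^*,\nabla y^*,u^*)\big).
\end{aligned}
$$
Then $G_n$ and $g_n$ are bounded in $L^2$, and
$$
-[G_n,\,g_n-\delta_{n,i}]\in[\hat a_n(\nabla\delta_{n,i}),\delta_{n,i}]+B^i_{\varepsilon_n}(\delta_{n,i}). \tag{3.10}
$$
By Lemma 3.5(i), applied to every component, we may assume that $(\delta_n,h_n)\to(\delta,h)$ in $L^2$ and a.e. We may also assume $g_n\rightharpoonup g$ in $L^2(Q)$.

Let $a_i'$ be the directional derivative of $a_i$ at $(y^*,\nabla y_i^*,u^*)$. Since $a_i$ is Lipschitz, $G_n\to a_i'(\delta,0,h)$ a.e. The convergence also holds in $L^2$, because $|G_n|\le C(|\delta_n|+|h_n|)$. The sequence $(\hat a_n)$ is admissible, with limit
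$$
\hat a_\infty(p)=a_i'(\delta,p,h)-a_i'(\delta,0,h).
$$
Theorem 3.8 applies to (3.10) with $f_n=g-g_n$. It gives $\delta_{n,i}\rightsquigarrow\delta_i$ and
$$
0\in[a_i'(\delta,\nabla\delta_i,h),\,g]+DB^i(\delta_i).
$$
This holds for every $i$, so the full gradients $\nabla\delta_n$ converge in measure. Consequently $g=b_i'(\delta,\nabla\delta,h)$, and $\delta$ solves (3.9). ∎

**Remark 3.10.** (i) By (3.3), the quotients are bounded in $L^\infty(0,T;L^2(\Omega))^N$. They therefore also converge in $L^q(0,T;L^2(\Omega))^N$ for all $q<\infty$.

(ii) As in [13], the operator $DB$ is determined by the derivative of a resolvent, here that of a scalar obstacle problem for $\partial_t-\Delta+1$. We do not describe it in terms of a critical cone.

## 4 Weak versus strong differentiability

### 4.1 The abstract setting

The hypothesis of [13, Theorem 3.10] is necessary, even if only a weak conclusion is wanted. In this subsection, $Y$ is any Hilbert space.

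**Theorem 4.1.** *Let $B\colon Y\rightrightarrows Y^\star$ be maximally monotone and $\xi^*\in B(y^*)$. The following are equivalent.*

*(i) $J_B$ is directionally differentiable in norm at $y^*+R^{-1}\xi^*$.*

*(ii) For every strongly monotone, Lipschitz and directionally differentiable $A\colon Y\to Y^\star$, the map $(A+B)^{-1}$ is weakly directionally differentiable at $A(y^*)+\xi^*$.*

*Proof.* By [13, Theorem 3.10], (i) implies (ii). For the converse, translate so that $y^*=0$ and $\xi^*=0$. Fix $k\in Y$. The choice $A=R$ shows that $J_B(rk)/r\rightharpoonup\delta$ for some $\delta$ as $r\searrow0$.

Suppose that $J_B(r_nk)/r_n=\delta+e_n$ with $r_n\searrow0$ and $\|e_n\|_Y\ge c>0$. Monotonicity gives $\|\delta+e_n\|_Y^2\le(\delta+e_n,k)$, so $\delta\ne0$. Since $e_n\rightharpoonup0$, we may pass to a subsequence with
$$
|(\delta,e_n)|\le c^2/8,\qquad|(e_m,e_n)|\le c^2/8\quad(m\ne n).
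$$
The continuous seminorm $p(y)=\sup_j|(y,e_{2j})|$ is Lipschitz and directionally differentiable. It satisfies $p(\delta+e_n)\ge7c^2/8$ for even $n$ and $p(\delta+e_n)\le c^2/4$ for odd $n$.

For small $\kappa>0$, the operator $A(y)=R(y+\kappa p(y)k)$ is allowed in (ii). With $s_n=r_n(1+\kappa p(\delta+e_n))$, we have $(A+B)^{-1}(s_nRk)=J_B(r_nk)$. The corresponding difference quotients are
$$
\frac{\delta+e_n}{1+\kappa p(\delta+e_n)} .
$$
They have at least two weak cluster points, which contradicts (ii). ∎

### 4.2 Concentration of energy and cross-diffusion

Let $V=H_0^1(\Omega)$ and $K_i=\{y\in Y\mid y\ge0\}$, with zero initial values. Consider
$$
(\mathcal Ly)_i=\sum_{j=1}^N\mathcal L_{ij}y_j,\qquad\mathcal L_{ij}=-\operatorname{div}(M_{ij}\nabla\,\cdot\,),
$$
with constant symmetric matrices $M_{ij}\in\mathbb R^{d\times d}$. We assume strong ellipticity:
$$
\sum_{i,j}(\omega\cdot M_{ij}\omega)\,c_ic_j>0\qquad\text{for all }\omega\ne0,\ c\ne0.
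$$
Then $\mathcal L$ is coercive on $V^N$, and $S=(\mathcal L+B)^{-1}$ is Lipschitz.

**Theorem 4.2.** *There are $u^*,h\in C_c^\infty(Q)^N$ with $S(u^*)\in C_c^\infty(Q)^N$ for which the quotients $(S(u^*+\varepsilon h)-S(u^*))/\varepsilon$ behave as follows when $\varepsilon\searrow0$.*

*(i) If $N=1$, they do not converge in the norm of $Y$.*

*(ii) If $M_{ij}\ne0$ for some $i\ne j$, they do not converge in the sense of distributions.*

*Proof.* In case (ii), renumber the components and choose a unit vector $\omega$ such that $\omega\cdot M_{21}\omega\ne0$. In case (i), let $\omega$ be any unit vector.

*Step 1: the data.* For $n\ge1$, set
$$
t_*=T/2,\qquad t_n=(1-2^{-n})t_*,\qquad I_n=[t_n,t_{n+1}],\qquad\ell_n=|I_n|,\qquad\varepsilon_n=2^{-n^2}.
$$
Choose the following smooth functions:

- $\theta\in C_c^\infty(\Omega)\setminus\{0\}$, and $0\le w\in C_c^\infty(\Omega)$ with $w=1$ near $\operatorname{supp}\theta$;
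- a nonincreasing $\gamma$ on $[0,1]$, equal to $1$ near $0$ and to $0$ near $1$;
- $\beta\in C_c^\infty(0,1)\setminus\{0\}$ with $\gamma>0>\gamma'$ on $\operatorname{supp}\beta$;
- $0\le\alpha\in C_c^\infty(0,T)$ with $\alpha=1$ near $[t_1,t_*]$.

On $I_n$, write $s=(t-t_n)/\ell_n$. Put $r_n=0$ for odd $n$, and
$$
r_n(t,x)=\kappa\,\beta(s)\,\theta(x)\cos\big(\ell_n^{-1/2}\,\omega\cdot x\big)\qquad\text{for even }n,
$$
where $\kappa>0$ is small. Then
$$
|r_n|\le C\kappa w,\qquad|\partial_tr_n|+|\mathcal L_{j1}r_n|\le C\kappa w/\ell_n. \tag{4.1}
$$
Along even $n$, every matrix $M$ satisfies
$$
\int_{I_n}\int_\Omega\nabla r_n\cdot M\nabla r_n\to c_0\,\omega\cdot M\omega,\qquad c_0=\tfrac{\kappa^2}{2}\|\beta\|_{L^2(0,1)}^2\|\theta\|^2>0. \tag{4.2}
$$
Define $z=\varepsilon_1\alpha w$ on $[0,t_1]$, $z=0$ on $[t_*,T]$, and
$$
z=\big(\varepsilon_{n+1}+(\varepsilon_n-\varepsilon_{n+1})\gamma(s)\big)w+\varepsilon_nr_n\qquad\text{on }I_n .
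$$
Since $\varepsilon_n$ decays faster than any power of $\ell_n$, we have $z\in C_c^\infty(Q)$. For small $\kappa$, we have $z\ge\varepsilon_{n+1}w$ on every $I_n$. With the first unit vector $\mathbf e\in\mathbb R^N$, put
$$
u^*=(\partial_t+\mathcal L)(z\mathbf e),\qquad h=-(\partial_t+\mathcal L)(\alpha w\mathbf e).
$$
Then $S(u^*)=z\mathbf e$.

*Step 2: the perturbed solutions.* Let $v_n=S(u^*+\varepsilon_nh)/\varepsilon_n$, so that the difference quotient is $\delta_n=v_n-z\mathbf e/\varepsilon_n$. The elliptic obstacle operator is maximally monotone in $L^2(\Omega)^N$ and has $0$ in its domain. The forcing is smooth, so $v_n$ is Lipschitz in time with values in $L^2(\Omega)^N$ [14, Proposition 3.3]. Thus, with $f=u^*/\varepsilon_n+h$,
$$
\partial_tv_n+\mathcal Lv_n=f+\nu,\qquad v_n\ge0,\qquad\nu\ge0,\qquad\langle\nu(t),v_n(t)\rangle=0 . \tag{4.3}
$$
On $[0,t_n]$, the function $(z/\varepsilon_n-\alpha w)\mathbf e$ is nonnegative and solves (4.3) with $\nu=0$. Hence it equals $v_n$ there, and $v_n(t_n)=0$.

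In what follows, $O(1)$ is uniform in $n,t,x$. On $I_n$,
$$
f_1=\ell_n^{-1}(1-\varepsilon_{n+1}/\varepsilon_n)\gamma'(s)w+\partial_tr_n+\mathcal L_{11}r_n+O(1),
$$
$$
f_j=\mathcal L_{j1}r_n+O(1)\qquad(j\ge2).
$$
By (4.1) and the choice of $\beta$, we can fix $\kappa$ so small that $f_1\le C$ on every $I_n$. On $[t_{n+1},T]$, we have $|f|\le C$, since $\varepsilon_m\le C\ell_m\varepsilon_n$ for $m>n$.

If $N=1$ or $n$ is odd, all components of $f$ are therefore bounded above on $[t_n,T]$. Testing (4.3) with $v_n\ge0$ gives
$$
\|v_n(t)\|^2+\int_{t_n}^t\|\nabla v_n\|^2\le C(t-t_n)^2\qquad(t\ge t_n). \tag{4.4}
$$

*Step 3: proof of (i).* By (4.2) and (4.4), $\int_{I_n}\|\nabla\delta_n\|^2\to c_0>0$ along even $n$. Since $|I_n|\to0$, the sequence $(\nabla\delta_n)$ does not converge in $L^2(Q)^d$.

*Step 4: proof of (ii).* Let
$$
p_n(t)=\sum_{j\ge2}\int_\Omega v_{n,j}(t)\,w=\sum_{j\ge2}\int_\Omega\delta_{n,j}(t)\,w .
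$$
For odd $n$ and $t\ge t_n$, (4.4) gives $p_n(t)\le C(t-t_n)$.

Now let $n$ be even. By (2.1), $\delta_n$ is bounded in $L^\infty(0,T;L^2(\Omega))^N$. Hence $\|v_n(t)\|\le C$ for $t\ge t_n$. Test the components $j\ge2$ of (4.3) with $w$, and move the spatial derivatives onto $w$. Since $\int_\Omega w\,\mathcal L_{j1}r_n=0$, we get
$$
p_n(t)=\sum_{j\ge2}\int_{t_n}^t\langle\nu_j,w\rangle+O(t-t_n)\qquad(t\ge t_n). \tag{4.5}
$$
Put $m_n=\ell_n+\sum_{j\ge2}\int_{I_n}\langle\nu_j,w\rangle$. Then $p_n\le Cm_n$ on $I_n$. Testing (4.3) with $v_n$ and using (4.1) gives
$$
\int_{I_n}\|\nabla v_n\|^2\le C\ell_n+\frac C{\ell_n}\int_{I_n}p_n\le Cm_n .
$$
Finally, test the second component of (4.3) with $r_n$. By (4.1), the terms containing $\partial_tv_{n,2}$ and $\nu_2$ are $O(m_n)$. The term containing $(\mathcal Lv_n)_2$ is $O(\sqrt{m_n})$. Therefore
$$
\Big|\int_{I_n}\int_\Omega\nabla r_n\cdot M_{21}\nabla r_n\Big|\le C\big(m_n+\sqrt{m_n}\big).
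$$
By (4.2), $m_n\ge c>0$ for large even $n$. Now (4.5) and $\nu\ge0$ yield $p_n(t)\ge c-C(t-t_n)$ for $t\ge t_*$.

On a short fixed interval to the right of $t_*$, we thus have $p_n\le c/3$ for large odd $n$ and $p_n\ge2c/3$ for large even $n$. Hence $(\delta_n)$ has no distributional limit. ∎

**Corollary 4.3.** *The map $S=(\mathcal L+B)^{-1}$ is weakly directionally differentiable at every right-hand side if and only if $M_{ij}=0$ for all $i\ne j$.*

*Proof.* Combine Theorem 3.9 with Theorem 4.2(ii). ∎

Theorem 4.2(i) and [13, Theorem 3.10] also show that $J_B$ is not directionally differentiable in norm at the point constructed above. By [13, Lemma 3.14], $B$ has no maximally monotone proto-derivative there. Theorem 3.9 is thus outside the scope of [1, 13]. The same restriction to exponents $q<2$ is familiar from [4] and from Peng's monotonic limit theorem [12].

## 5 Applications

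### 5.1 The anisotropic Allen–Cahn equation with double obstacle

Let $\gamma$ be a norm on $\mathbb R^d$, of class $C^2$ away from the origin, such that $\gamma^2$ is strongly convex. Put $a=\nabla(\gamma^2/2)$ and consider
$$
u\in\partial_ty-\operatorname{div}a(\nabla y)-y+N_{[-1,1]}(y)
$$
with $V=H^1(\Omega)$ and an initial value in $V$ with values in $[-1,1]$.

The map $a$ is Lipschitz and strongly monotone. It is differentiable away from the origin and positively homogeneous, so it is directionally differentiable everywhere. By Example 3.2(a) and Theorem 3.9, the control-to-state map is Hadamard directionally differentiable at every $u\in Y^\star$, in the sense of $\rightsquigarrow$. Neither the obstacle potential nor the anisotropy has to be regularized.

### 5.2 Quasilinear parabolic QVIs

Let the assumptions of Theorem 3.9 hold. Let $\Phi\colon L^2(Q)^N\to W^N$ be directionally differentiable, with $\Phi(v)(0)=0$. Suppose that for all $t\in(0,T]$,
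$$
\|\Phi(v)-\Phi(\tilde v)\|_{W(0,t)}\le L_\Phi\|v-\tilde v\|_{L^2((0,t)\times\Omega)},
$$
where $W(0,t)$ denotes the space $W^N$ over $(0,t)$. An example is the solution operator of $\partial_t\phi-\Delta\phi=g(v,\phi)$, $\phi(0)=0$, with $g$ Lipschitz and directionally differentiable.

Replacing $K$ in (1.1) by $K+\Phi(y)$ leads to the QVI
$$
0\in A(y,u)+\partial_t\Phi(y)+B(y-\Phi(y)). \tag{5.1}
$$

**Corollary 5.1.** *For any value of $L_\Phi$, problem (5.1) is uniquely solvable. Its solution map is Hadamard directionally differentiable in the sense of $\rightsquigarrow$. The derivative at $u^*$ in direction $h$ is the unique solution of*
$$
0\in A'(y^*,u^*;\delta,h)+\partial_t\Phi'(y^*;\delta)+DB\big(\delta-\Phi'(y^*;\delta)\big), \tag{5.2}
$$
*where $DB$ is taken at $y^*-\Phi(y^*)$ relative to $-A(y^*,u^*)-\partial_t\Phi(y^*)$.*

*Proof.* Freeze $\phi=\Phi(v)$ in (5.1). Then $y-\phi$ solves a problem of the form (1.2) with the enlarged parameter $(u,\phi,\nabla\phi,\pi,\nabla\pi)$, where $\pi=R^{-1}\partial_t\phi$. Assumption 3.3 holds for this problem. Hence the map $P(v,u)=y$ is Lipschitz and, by Theorem 3.9, Hadamard directionally differentiable in the sense of $\rightsquigarrow$. By (3.3),
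$$
\|P(v,u)(t)-P(\tilde v,u)(t)\|^2\le C\int_0^t\|v-\tilde v\|^2 .
$$
So $P(\cdot,u)$ is a uniform contraction in the norm $\|\cdot\|_\lambda$ for large $\lambda$. This gives unique solvability.

The map $P'(y^*,u^*;\cdot,h)$ is a contraction in the same norm. Its fixed point $\delta$ is the unique solution of (5.2). If $y_n$ solves (5.1) for $u^*+\varepsilon_nh_n$, with $h_n\to h$, the contraction property yields
$$
\|y_n-y^*-\varepsilon_n\delta\|_\lambda\le C\|P(y^*+\varepsilon_n\delta,u^*+\varepsilon_nh_n)-y^*-\varepsilon_n\delta\|_\lambda=o(\varepsilon_n).
$$
Inserting this into $y_n=P(y_n,u^*+\varepsilon_nh_n)$ gives $(y_n-y^*)/\varepsilon_n\rightsquigarrow\delta$. ∎
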